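# The Graphs on Which the Ford–Fulkerson Algorithm Always Terminates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an undirected graph with a return edge $e$. Call $(G,e)$ *terminating* if the Ford–Fulkerson algorithm stops for all real capacities and all choices of augmenting paths. This paper determines the terminating pairs. Those with $G$ simple and 3-connected consist of two infinite families and four small graphs. The rest are obtained by explicit substitution rules, and termination can be decided in linear time. Every other pair has capacities admitting an infinite run that saturates at most five edges and attains an arbitrarily small fraction of the maximum-flow value. The number five is best possible.

*Key words:* Maximum flow, Ford–Fulkerson algorithm, Irrational capacities, $K_{3,3}$ minor

## 1. Introduction

The subject of this paper is the augmenting-path algorithm for the maximum-flow problem. An instance consists of an undirected graph $G$ with $m$ edges, a *return* edge $e=st$ joining the source to the sink, and nonnegative real capacities on the other edges. Parallel edges are allowed. Unless other ends are named, a *path* is a simple path from $s$ to $t$ that avoids $e$.

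Each edge gives rise to two opposite *arcs*. The *residual capacity* of an arc is the capacity of its edge minus the net flow in the direction of the arc. A *run* starts from the zero flow. At each step it selects a path whose arcs all have positive residual capacity, and sends as much flow along it as possible. The pair $(G,e)$ is *terminating* if every run is finite, whatever the capacities.

Ford and Fulkerson [6] showed that a run can be infinite. Most later work has dealt with rules for selecting paths. Shortest paths guarantee termination (Dinic [3], Edmonds and Karp [5]), paths of largest capacity do not (Queyranne [8]), and depth-first search was studied by Dean, Goemans, and Immorlica [2].

Less is known about the role of the graph. In a series-parallel network, no edge is traversed in both directions (Duffin [4]), so every run is finite. Zwick [13] found nonterminating directed networks with six nodes and eight arcs, and proved that these are smallest. Backman and Huynh [1] constructed a network on which a run imitates the Euclidean algorithm, and used it to study transfinite runs.

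This paper asks which pairs $(G,e)$ are terminating, and gives a complete answer. The question is suggested by the work of Wagner [11], who solved the maximum-flow problem in linear time when no $K_{3,3}$ minor contains the return edge. Minors containing the return edge turn out to govern termination as well. The first obstruction is $K_{3,3}$ itself, so the terminating pairs form a subclass of Wagner's class. Unlike his class, it is not closed under 2-sums, and much of the work lies in deciding which 2-sums are allowed.

The infinite runs constructed below use the golden ratio, as in [13], and Euclidean subtraction, as in [1]. The contribution is to show that a few such runs account for every nonterminating graph.

Section 2 describes the terminating pairs, and Section 3 gives an algorithm for recognizing them. Section 4 constructs the infinite runs. Section 5 treats 3-connected graphs, and Section 6 proves the main result, Theorem 2. Section 7 comments on directed graphs.

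## 2. Graph decomposition

Only the block of $G$ containing $e$ affects a run. A *network* is therefore a pair $(G,e)$ with $G$ 2-connected, regarded also as the two-terminal graph $G\backslash e$. Nodes other than $s$ and $t$ are *inner*. A *minor* of a network is a network obtained by deleting and contracting edges other than $e$. Interchanging $s$ and $t$ does not affect termination, and all definitions are understood up to this interchange.

An edge is *two-way* if paths traverse it in both directions, and *one-way* otherwise. The network $K_4$ is the *Wheatstone bridge*. Its inner nodes are denoted $a$ and $b$. The *middle* edge $ab$ is two-way, and the four *sides* are one-way. By Duffin [4], a network is series-parallel if and only if it has no two-way edge, and if and only if it has no Wheatstone-bridge minor.

Every network other than a single edge is obtained from a *skeleton* containing $e$ by substituting a smaller network, called a *part*, for each other edge [7, 10]. The skeleton is a bond (a parallel composition), a cycle (a series composition), or a simple 3-connected graph. It is unique if bonds and cycles are taken as large as possible. A path of the skeleton is a *route*.

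A simple 3-connected network is *basic* if it is one of the following.

- A *star*. Here $G$ has an inner node $z$ such that $G\backslash z$ consists of $e$ and internally disjoint paths, the *rims*. The two-way edges are the *spokes*, which join $z$ to the other inner nodes. The edges $sz$ and $zt$ may be present. A star with one rim $s12\cdots nt$ is the *fan* $F_n$. Thus $F_1=K_4$.
- The wheel $H_n$, $n\ge2$, with hub $s$. Its inner nodes form a path $v_0\cdots v_n$ of two-way edges, and $t$ is adjacent to $v_0$ and $v_n$. The wheel $H_2$ is a star, and its inner path is written $uzd$.
- The graph $K_5$ on $\{s,t,u,d,z\}$, or $K_5^-:=K_5\backslash zt$. The two-way edges are $uz$, $zd$, and $ud$.
- The *ladder*, with paths $su_1u_2t$ and $sd_1d_2t$ and *rungs* $u_1d_1$ and $u_2d_2$, or the *braced ladder*, which also has the *diagonal* $d_1u_2$. The two-way edges are the rungs and the diagonal.

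A *bundle* is a parallel composition of one or more paths. A one-way edge of a skeleton is *loaded* if its part is not series-parallel. A two-way edge of a skeleton is *forked* if its part is not a bundle.

A network is *light* if it is a single edge, a parallel composition of light parts, a series composition of light parts with at most one loaded edge, or has skeleton $K_4$ with no loaded or forked edge. The two-way edges of a light network lie in the bundles substituted for middle edges. Each path of the network meets at most one path of these bundles. A light network is *very light* if these bundles have only one path in total.

A network is *tame* if it is a parallel composition of one or more *branches*, each of which is:

- a series composition of two bundles, or of one bundle and any number of edges;
- a series-parallel network having exactly three paths; or
- a subdivision of the Wheatstone bridge.

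Finally, a network is *admissible* if it is a single edge, or if all its parts are admissible and one of the following holds.

**(A)** The skeleton is a bond.

**(B)** The skeleton is a cycle with at most two loaded edges. If there are two, both parts are light.

**(C)** No edge is loaded, and exactly one is forked. It is a spoke of a fan, the edge $ud$ of $K_5^-$, or the diagonal of the braced ladder, and its part is tame.

**(D)** The skeleton is $H_n$, and the part on each two-way edge is a path. At most one edge is loaded. If there is one, it is incident to the hub and its part is very light.

**(E)** The skeleton is basic but is not $H_n$ with $n\ge3$, and no edge is forked. The loaded edges, if any, are exactly one of the following:

- (E1) the edge $sz$ of a star;
- (E2) the edges $sz$ and $zt$ of a star, or any two sides of $K_4$, both parts being light;
- (E3) the sides $sa$ and $sb$ of $K_4$, the part on $ab$ being a path;
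- (E4) one rim edge of $F_2$, or the edge $sz$ of $K_5^-$, its part being light.

Theorem 2 will show that the admissible networks are exactly the terminating ones.

## 3. A recognition algorithm

PROPOSITION 1. *Whether a network is admissible can be determined in $O(m)$ time.*

*Proof.* The algorithm of Hopcroft and Tarjan [7] computes the skeletons of the network, of its parts, of their parts, and so on, in $O(m)$ time. Their total size is $O(m)$.

Process these networks from the bottom up. For each, record whether it is a path, a bundle, series-parallel, light, very light, tame, or admissible. Also record whether it has one, two, three, or more paths. These records are determined by the skeleton and the records of the parts.

A basic skeleton can be recognized in linear time. In particular, the only candidate for $z$ in a large star is the inner node of largest degree. Thus each skeleton is processed in time proportional to its size. □

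## 4. Infinite runs

Let $T$ be a set of arcs lying on distinct two-way edges. Its members are *registers*, and the *content* of a register is its residual capacity. A path *drains* a register if it uses that arc, and *fills* it if it uses the opposite arc. The *sign vector* of the path has entry $-$, $+$, or $0$ according as it drains, fills, or avoids each register. A sign vector is *available* if some path has it.

A path *pours $f$ into $g$*, written $f\to g$, if it drains $f$, fills $g$, and meets no other register. It *clears* $f$ if it drains $f$ and meets no other register.

Initially, each content equals the capacity of its edge. A *step* along a path sends an amount equal to the least content of a drained register. The step is legal if this amount is positive and no content rises above twice the capacity.

A network is *bad* if it has an infinite sequence of legal steps with finite total amount, for some $T$ with $|T|\le5$ and some capacities in $\mathbb{Q}(\sqrt5)$. Such a sequence is an infinite run whenever all other capacities exceed its total amount.

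Every path of a minor extends to a path of the network with the same sign vector. Hence, a network with a bad minor is bad. This applies, in particular, to a bad skeleton or part.

Let $\lambda:=(\sqrt5-1)/2$, so that $\lambda^j-\lambda^{j+1}=\lambda^{j+2}$.

LEMMA 1. *Let $C\subseteq T$, with $|C|=3$ and $|T|\le5$. Call $c\in C$ leading if some path fills $c$, drains the other two members of $C$, and avoids $T-C$. Suppose that each member of $C$ is leading or is reached from a leading register by a chain of pours, and that each member of $T-C$ can be cleared. Then the network is bad.*

*Proof.* Choose a leading register $c$. Give one other member of $C$ capacity $\lambda^2+\lambda/2$, and give all remaining registers capacity $\lambda/2$. Clear $T-C$, and use the leading path of $c$. With $j=1$, two members of $C$ now hold $\lambda^j$ and $\lambda^{j+1}$, and all other registers are empty.

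Consider any such state, and let $i$ be the empty member of $C$. If $i$ is leading, its path produces a state of the same form with $j$ increased by one.

Otherwise, take a shortest chain of pours from a leading register $c'$ to $i$. If the chain avoids the third member of $C$, move the content of $c'$ along it. If not, first move the content of the third member to $i$, and then move that of $c'$ to the third member. In both cases, $c'$ becomes the empty member of $C$.

Thus $j$ increases after boundedly many steps, each of amount at most $\lambda^j$. After the initial steps, no content exceeds $\lambda$, so all steps are legal. □

LEMMA 2. *Suppose that a path $P$ contains edges $p,q,r$, that a path $P'$ reverses $p$ and $q$ and avoids $r$, and that a path $P''$ reverses $r$ and contains exactly one of $p$ and $q$. Then the network is bad. In particular, it is bad if three registers admit $(+,+,+)$ and two of $(-,-,0)$, $(-,0,-)$, $(0,-,-)$.*

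*Proof.* Assume that $P''$ contains $p$. If it reverses $p$, choose the registers so that $P$ fills $p$ and drains $q$ and $r$. Then $p\to q$ and $p\to r$. Otherwise, let $P$ fill $q$ and drain $p$ and $r$. Then $q\to p\to r$. Lemma 1 applies in both cases. □

The next lemma uses four registers $(f,g,h,k)$. Call $h$ a *gauge for* $(f,g)$ if $(-,+,0,0)$, $(+,-,0,0)$, $(-,+,-,0)$, and at least one of $(-,+,+,0)$ and $(+,-,+,0)$ are available. The same term is used with the registers permuted.

LEMMA 3. *The network is bad in each of the following cases.*

(a) *The register $h$ is a gauge for $(f,g)$, and $f$ can be cleared. Moreover, either $k$ is a gauge for $(f,g)$, or $k$ is a gauge for $(g,f)$ and $g$ can be cleared.*

(b) *The vectors $\pm(-,+,-,0)$ and $\pm(-,+,0,-)$ are available, and every register can be cleared.*

(c) *The register $h$ is a gauge for $(f,g)$, and $f\to k$. Moreover, either $(-,0,0,-)$ is available, or $k\to f$ and one of $f,g$ can be cleared.*

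(d) *The vector $(-,+,-,+)$ is available, $g\to f$, $k\to h$, and both $g$ and $k$ can be cleared.*

*Proof.* When one of $f,g$ is empty, call the content of the other the *measure*. In (a) and (c), pours move the measure to either side. It can be added to a gauge, and it can be subtracted from a gauge holding at least as much.

In each case, a state is shown to recur, scaled by a power of $\lambda$, up to a symmetry of the hypotheses.

(a) Use capacities $(\lambda^2+\lambda/2,\lambda/2,\lambda/2,1)$. The step $(-,+,-,0)$ gives $(\lambda^2,\lambda,0,1)$. Clear $f$, leaving the measure $\lambda$. Subtract it from $k$ and add it to $h$, so that $h$ holds $\lambda$ and $k$ holds $\lambda^2$. Another subtraction step for $k$ empties $k$ and splits the measure into $\lambda^3$ and $\lambda^2$. The result is $\lambda(\lambda^2,\lambda,0,1)$ with $h,k$ interchanged, and possibly also $f,g$.

(b) Begin as in (a), and pass through the states
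$$(0,\lambda,0,1),\ (\lambda,0,\lambda,1),\ (\lambda,0,0,1),\ (0,\lambda,0,\lambda^2),\ (\lambda,0,\lambda,\lambda^2),\ (\lambda^3,\lambda^2,\lambda,0).$$

(c) Use capacities $(1/2,\lambda/2,\lambda/2,\lambda^2/2)$. The steps $(-,+,-,0)$ and $f\to k$ give $B:=(0,\lambda,0,\lambda^2)$. Add the measure $\lambda$ to $h$.

Under the first alternative, use $(-,0,0,-)$ to reduce the measure to $\lambda^3$. Subtract it twice from $h$, leaving $\lambda^4$. Under the second, clear the measure and pour $k$ into $f$. Subtract the new measure $\lambda^2$ from $h$, leaving $\lambda^3$. With the measure in $f$, the steps $(-,+,-,0)$ and $f\to k$ now give $\lambda^3B$ or $\lambda^2B$, respectively.

(d) Use capacities $(\lambda^2+\lambda/2,\lambda/2,\lambda/2,\lambda/2)$, and pass through
$$(\lambda^2,\lambda,0,\lambda),\ (\lambda^2,0,0,\lambda),\ (\lambda^2,0,\lambda,0),\ (0,\lambda^2,\lambda^3,\lambda^2).$$
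The last state is $\lambda$ times the first, with the two pairs interchanged.

In all four cases, no content exceeds twice its capacity. □

## 5. The 3-connected case

THEOREM 1. *A simple 3-connected network that is not bad is basic.*

Call a path *peripheral* if it has no chord other than $e$ and deleting its nodes leaves a connected graph. The following lemma is essentially due to Tutte [9].

LEMMA 4. *Let $G$ be simple and 3-connected, and let $B$ be a nonempty connected set of nodes avoided by some path. Then some peripheral path avoids $B$.*

*Proof.* Choose a path $P$ avoiding $B$ so that the component $B^*\supseteq B$ of $G\backslash V(P)$ is largest. Subject to this, choose $P$ shortest. Then its only chord is $e$.

Let $B'$ be any other component. No neighbor of $B^*$ lies strictly between two neighbors of $B'$ on $P$, since rerouting through $B'$ would enlarge $B^*$. Thus, when $P$ is divided into segments at the neighbors of $B^*$, each such $B'$ attaches within one segment. The two ends of that segment separate $B'$ from $B^*$, a contradiction. □

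Each network in Table 1 consists of $e$, two paths $U$ and $D$, and the further edges listed. Each is bad by Lemma 2. The first is $K_{3,3}$.

**Table 1**

| | $U$; $D$ | Further edges | $p,q,r$ | $P$ | $P'$ | $P''$ |
|---|---|---|---|---|---|---|
| $O_1$ | s12t; sabt | 1b, 2a | 12, 2a, ab | s12abt | sa21bt | s1ba2t |
| $O_2$ | s12t; sabct | 1a, 2b, 2c | 1a, b2, 2c | s1ab2ct | sa12bct | s1abc2t |
| $O_3$ | s12t; sat | z1, z2, za, 2a | 1z, za, a2 | s1za2t | saz12t | s1z2at |
| $O_4$ | s12t; sat | zs, z1, za, 2a | 1z, za, a2 | s1za2t | saz12t | sz12at |
| $O_5$ | s1t; sat | zs, z1, za, yt, y1, ya | 1z, za, ay | s1zayt | saz1t | sz1yat |
| $O_6$ | s1t; sat | z1, za, zy, ys, yt, 1a | yz, z1, 1a | syz1at | s1zyt | syza1t |
| $O_7$ | s1t; sat | z1, zy, ya, zs, ys, 1a | yz, z1, 1a | syz1at | s1zyat | szya1t |
| $O_8$ | s1t; sat | z1, zy, ya, zs, y1 | 1y, ya, z1 | sz1yat | say1t | s1zyat |

*Proof of Theorem 1.* By Lemma 4, there is a peripheral path $U$. Both $s$ and $t$ have neighbors outside $U$, so some path avoids its interior $U^\circ$. Hence, some peripheral path $D$ avoids $U^\circ$.

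A *link* is a component of $G\backslash V(U\cup D)$, or an edge joining $U^\circ$ to $D^\circ$. Since $U$ and $D$ are peripheral, every link attaches to both interiors. Every node of these interiors is an attachment of a link.

(I) *All links are edges.*

Two crossing links give $O_1$, so the links are ordered from $s$ to $t$. If they have a common end, the network is a fan. Otherwise, two are disjoint. A link before both or after both gives $O_2$. Thus the first and last links are the only disjoint pair, and any other link meets both. There can be only one such link, so the network is the ladder or the braced ladder.

(II) *The only link is a component $I$.*

(IIa) Suppose that there are edges $uz$ and $yd$ with $u\in U^\circ$, $d\in D^\circ$, and distinct $z,y\in I$. It is shown that the network is a wheel $H_n$.

Partition $I$ in any way into connected sets $Z\ni z$ and $Y\ni y$. Take as registers $uz$, an arc from $Z$ to $Y$, and $yd$. Both $(-,-,-)$ and $(+,+,+)$ are available. Contract $Z$ and $Y$. Contract the portions of $U$ and $D$ before $u$ and $d$ into $s$, and those after them into $t$.

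By 3-connectivity, each of $Z,Y$ is incident to an edge other than the three register edges, and one of them is adjacent to $s$ or $t$. By symmetry, assume that $Z$ is adjacent to $s$. Then $(0,-,-)$ is available.

An edge from $Y$ to $t$, or a second edge from $Y$ to $d$, gives $(-,-,0)$. A second edge from $Y$ to $Z$ gives $(-,0,-)$. Lemma 2 excludes these, and $O_8$ excludes an edge from $Y$ to $u$. Hence, all further edges at $Y$ go to $s$. By the same argument, so do all further edges at $Z$.

It follows that $u$ is the last inner node of $U$. Suppose that it is not the first. If an earlier inner node is adjacent to $Z$, then $(0,+,+)$ is available in $G$. So is $(+,+,0)$, contrary to Lemma 2. Otherwise, an earlier inner node is adjacent to $Y$, and contracting $U^\circ$ into $u$ instead gives $O_8$. Thus $U=sut$, and similarly $D=sdt$.

Let $Q$ be a path from $z$ to $y$ in $I$. Every partition as above has only one edge between $Z$ and $Y$, so no edge of $Q$ lies on a cycle of $I$. A component of $I\backslash V(Q)$ could therefore attach only to $s$ and one node of $Q$. Hence $I=Q$, and the network is $H_n$.

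(IIb) Otherwise, all edges from $U^\circ\cup D^\circ$ to $I$ end at one node $z$. Let $J$ be a component of $I\backslash z$. By Lemma 4, there is a peripheral path $D'$ with interior in $J$.

Every link of $U$ and $D'$ attaches to $U^\circ$, so there is only one, and it contains $z$. Since $G\backslash\{s,t,z\}$ has at least three components, the network is not $H_n$. By (IIa), applied to $U$ and $D'$, every edge from the interior of $D'$ to this link ends at $z$. Thus $J$ is the interior of $D'$. This holds for every $J$, so the network is a star.

(III) *There are at least two links, and one is a component $I$.*

First suppose that $|U^\circ|+|D^\circ|\ge3$. If $I$ has two neighbors in one interior, say $U^\circ$, contract $U^\circ$ to two nodes separating them and contract $D^\circ$ to one node. Together with another link, this gives $O_3$.

Otherwise, $I$ has one neighbor in each interior and is adjacent to $s$, say. Some other inner node, say of $U$, is an attachment of another link. The same contractions give $O_1$ if this node precedes the neighbor of $I$, and $O_4$ if it follows.

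Hence $U=sut$ and $D=sdt$. Two components would give $O_1$ or $O_5$, so the links are $I$ and the edge $ud$. The graph $G\backslash ud$ is 3-connected, because it has three internally disjoint paths from $u$ to $d$. Apply (II) to it. If $|I|\ge2$, then $G$ has an $O_7$ minor in case (IIa), and an $O_6$ minor in case (IIb). Thus $|I|=1$, and $G$ is $K_5$ or $K_5^-$. □

## 6. The termination theorem

THEOREM 2. *Every admissible network is terminating, and every other network is bad.*

In particular, a simple 3-connected network is terminating if and only if it is basic. By Proposition 1, termination can be decided in linear time.

Four lemmas precede the proof. Parts that are not mentioned are reduced to single edges by taking a minor. If $xy$ is loaded, then $[xy]$ denotes an arc on a two-way edge of its part. A route through $xy$ can be made to fill, drain, or avoid $[xy]$.

A part that is not a bundle has two paths with a common inner node. It therefore contains a *fork*: edges $f$ and $g$ on one path, and a detour of that path that keeps $f$ and avoids $g$.

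Two edges are *twins* if one path contains both and another reverses both.

LEMMA 5. *Let $p$ and $q$ be twins outside a loaded part. Suppose that one of the two paths in their definition passes through the part, as does a path containing exactly one of $p,q$. Then the network is bad.*

*Proof.* Apply Lemma 2, with $r$ a two-way edge of the part. □

A pair of registers has *type* I if $(-,+)$, $(\pm,0)$, $(0,\pm)$, and $(0,0)$ are available. It has *type* II if $(-,+)$, $(+,-)$, $(0,-)$, and $(0,0)$ are available.

LEMMA 6. *A network that is neither bad nor light has a pair of type* I *or* II.

*Proof.* By induction, assume that all parts are light. Then the skeleton is not a bond. If it is a cycle, two loaded edges give type I. If it is $K_4$, a loaded side and the middle edge give type I, and a fork in the middle gives type II. Every other basic network has an $F_2$ or $H_2$ minor. The spokes of $F_2$ give type I, and those of $H_2$ give type II. □

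LEMMA 7. *Let $\ell$ be a loaded edge whose part is not light. The network is bad if:*

(a) *$\ell$ lies on a route with another loaded edge;*

(b) *the skeleton is $F_2$, and $\ell=12$; or*

(c) *the skeleton is $K_4$, $\ell=sa$, the side $sb$ is loaded, and the part on $ab$ is not a path.*

*Proof.* Assume that the part is not bad, and take a pair $(f,g)$ from Lemma 6. In each case, there are further registers $x_1\to\cdots\to x_j$ such that a route through $\ell$ can fill only $x_1$, drain only $x_j$, or avoid them all. Moreover, $x_1,\dots,x_{j-1}$ can be cleared.

In (a), take one register in the other loaded part. In (b), take the arcs $1z$ and $2z$. In (c), reduce the middle part to two parallel edges, and take $ba$ on the first, then $[sb]$, then $ab$ on the second.

Let $C=\{f,g,x_j\}$. The register $g$ is leading, and $g\to x_1$. Also, $x_j\to f$ in type I and $g\to f$ in type II. Lemma 1 applies. □

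LEMMA 8. *In a network that is not bad, the part on a two-way skeleton edge is tame.*

*Proof.* Paths of the part are available in both directions. Write series composition as juxtaposition, parallel composition as $\|$, and an unnamed edge as $\circ$. The order of series factors does not affect sign vectors. The part has none of the following minors.

1. $(f\|\circ)\,g\,(h\|\circ)$, by Lemma 2.
2. An edge in series with a Wheatstone bridge, by Lemma 2 applied to that edge and the sides $sa$ and $bt$.
3. $f(\circ\|g(h\|k\|\circ))$, by Lemma 3(a). Forward traversal fills $g$ and drains $f,h,k$.
4. $f(k\|\circ\|g(h\|\circ))$, by Lemma 3(c). Forward traversal fills $g,k$ and drains $f,h$.
5. A Wheatstone bridge with doubled middle, by Lemma 3(b). Take $f=sa$, $g=tb$, and let $h,k$ be the two arcs $ab$.
6. A Wheatstone bridge with $sa$ doubled, by Lemma 3(c). Take $f=ab$, $g=tb$, $k=at$, and let $h$ be one arc $sa$.

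Consider a branch $X$ of the part, chosen so that $X$ is not itself a parallel composition.

Suppose that the skeleton of $X$ is 3-connected, and hence basic. Both $F_2$ and $H_2$ contract to a Wheatstone bridge with a doubled edge. By 5 and 6, the skeleton is $K_4$ and all its parts are paths.

Now suppose that $X$ is a series composition and is not a path. If at least two of its parts are not single edges, then 1 shows that there are exactly two parts and neither contains a fork. Thus both are bundles.

Otherwise, $X$ consists of edges in series with one part $Y$, which is series-parallel by 2. Assume that $Y$ is not a bundle. Then one branch $Y_1$ of $Y$ is a series composition with a minor $g(h\|\circ)$. By 4, the other branches of $Y$ have one path in total. By 1, only one part of $Y_1$ is not a single edge.

A series-parallel network with at least three paths has as a minor either three parallel edges or two parallel pairs in series. Thus 1 and 3 show that $Y_1$ has exactly two paths. Hence $X$ has exactly three. □

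*Proof of Theorem 2.*

(I) *Admissible networks are terminating.*

An *endless sequence* on a set $T$ of registers is an infinite sequence of augmentations with positive amounts and finite total, such that contents stay nonnegative and every step empties a register. The initial contents are arbitrary, and no other capacity restrictions are imposed.

An infinite run yields an endless sequence. Indeed, its amounts have finite total, so the flows converge. Let $T$ consist of the arcs that become saturated infinitely often, and omit an initial segment of the run. These arcs lie on two-way edges. No two are opposite, since their residual capacities tend to zero.

It is shown by induction that an admissible network has no endless sequence. Suppose that it has one, and choose $T$ minimal. Then every register is emptied infinitely often, and all contents tend to zero.

(Ia) *Consequences of minimality.*

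**(1)** *If $\emptyset\ne A\subsetneq T$, infinitely many steps meet $A$ but empty no member of $A$.*

Otherwise, the steps meeting $A$ eventually form an endless sequence on $A$.

**(2)** *If $\emptyset\ne A\subseteq T$, some step fills a member of $A$ and is not a pour within $A$.*

Otherwise, the number of nonempty members of $A$ never increases. It decreases whenever a step other than a pour within $A$ empties one of them, so eventually no such step occurs. If $A\ne T$, this contradicts (1) for $T-A$. If $A=T$, the total content is eventually constant and positive, which is also impossible.

**(3)** *Some path meets at least three registers.*

This follows from (2) with $A=T$.

**(4)** *Each register is infinitely often the only one emptied. Each direction of its edge is used by a path meeting another register.*

Apply (1) to its complement, and observe that a step filling it must empty another register.

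For a register $f$, let $\chi_f(P)$ be $1$, $-1$, or $0$ according as $P$ drains, fills, or avoids $f$. The content $r_f$ is the sum of $\chi_f$ over all future steps, weighted by their amounts.

**(5)** *Distinct registers cannot satisfy $\chi_f\ge\chi_g$, $\chi_f=-\chi_g$, or a fixed relation $\pm\chi_f\pm\chi_g\pm\chi_h=0$ on all paths.*

In the first case, $r_f-r_g$ is nonnegative and nonincreasing. It is zero once $f$ has been emptied, contrary to (4). An equation whose terms all have the same sign forces the contents involved to vanish permanently. Finally, if $\chi_f=\chi_g+\chi_h$, a step emptying $f$ also empties $g$ or $h$.

In particular, edges in series carry at most one register. A path therefore meets at most one register in a bundle, and at most one in a light part on a one-way edge.

**(6)** *If $T=\{f,g,h\}$, the paths meeting at least two registers cannot all contain $f$ and $g$ with the same relative direction.*

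If at most one register were ever nonempty, all later amounts would be positive integer multiples of its content. Thus exactly one register is empty after each step. The next step must fill it and empty another. Under the stated condition, $r_f=\pm r_g$ from then on, so $f$ and $g$ become empty together, a contradiction.

**(7)** *Let $A\subseteq T$, and designate a forward direction on each edge of $A$. Suppose that any path using such an edge backward meets at most one other register, which lies in $A$ and is traversed forward. Then $A=\emptyset$ or $A=T$.*

Consider the members of $A$ drained by forward traversal. A step filling one is a pour from another, so there are none by (2). Hence, no step meeting $T-A$ drains a member of $A$. The claim follows from (1).

(Ib) *The cases.*

By induction, $T$ does not lie in a part on a one-way edge.

Nor does it lie in a tame part. By (1), it would lie in one branch, and (3) and (5) exclude branches of the first kind. A branch of the second kind is, up to edges in series and contractions, $f(g'\|g(h\|h'))$. By (3), assume that $f,g,h$ carry registers. Then $g',h'$ do not, by (5), and (6) is violated. In a subdivided Wheatstone bridge, assume likewise that $sa$, $ab$, and $bt$ carry registers. The other sides do not, by (5), and (6) is again violated.

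In case (A), (1) places $T$ in one part. In case (B), either $T$ lies in one part or (3) fails.

Consider (C) for a fan with forked spoke $i$. Suppose that a later spoke carries a register, and take the last such spoke. A path entering $z$ through it meets no other register, contrary to (4). Earlier spokes are symmetric. Thus $T$ lies in the tame part.

For $K_5^-$, and for a star with no forked edge and no loaded edge except possibly $sz$, apply (7). Let $A$ consist of the registers in the parts joining $z$ to other inner nodes, with forward meaning away from $z$. For the braced ladder, let $A$ consist of the registers on the rungs, with forward meaning from $u_i$ to $d_i$. In each case, $A\ne T$ by (3), so $A$ is empty. Then $T$ lies in a single part, except possibly in case (E4) for $K_5^-$, where (3) fails. For $K_5$ and the ladder, (3) fails directly.

In case (D), direct the inner path from $v_0$ to $v_n$. Along it, the functions $\chi$ are nondecreasing. By (5), it carries at most one register of each direction. The loaded part carries at most one more. By (3), there are three registers on a common path. Hence, the loaded edge does not meet the inner path between its two registers, and (6) is violated.

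In case (E2), a path can meet three registers only if the loaded edges are opposite sides of $K_4$, say $sa$ and $bt$. But then (4), applied to the direction $ba$, shows that the middle carries no register.

In case (E3), assume that any middle register is drained in the direction $ab$. Every step meeting a register in the part on $sb$ then empties one in that part. By (1) and induction, this part has no register. By (4), neither has the middle. Thus $T$ lies in the part on $sa$.

Finally, consider (E4) for $F_2$. If $12$ is loaded, each path meets at most two registers. If $s1$ is loaded, (4) excludes registers on the spoke $z1$, and the same conclusion follows. This contradicts (3) and completes (I).

(II) *A network that is not bad is admissible.*

By induction, all parts are admissible. A bond satisfies (A). A cycle cannot have three loaded edges, by Lemma 2, so it satisfies (B) by Lemma 7(a). By Theorem 1, assume that the skeleton is basic.

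(IIa) *Some edge $p$ is forked.*

Let $(f,g)$ be a fork in its part. Suppose that $p$ has a twin $q$ in the skeleton. By 3-connectivity, some route contains $p$ but not $q$. Suitable arcs on $f,g,q$ then admit $(-,-,0)$, $(+,+,+)$, and $(-,0,-)$, contrary to Lemma 2.

Spokes on different rims of a star are twins. So are any two inner edges of $H_n$ or $K_5$, the edges $uz,zd$ of $K_5^-$, and the two rungs of either ladder. Thus $p$ is one of the edges listed in (C).

Forks on two spokes of a fan are excluded by Lemma 3(d). In each skeleton listed in (C), every one-way edge lies on a route with $p$. Since $f$ and $g$ are twins, Lemma 5 shows that no edge is loaded. Lemma 8 now gives (C).

(IIb) *No edge is forked.*

Lemma 1 excludes the configurations in Table 2. In each row, the registers are one arc in each loaded part and the further arcs shown. The set $C$ consists of the three registers on the leading route. The fourth is cleared by the route in the last column.

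**Table 2**

| Skeleton | Loaded | Further arcs | Leading route: leading registers | Pours (routes) | Clearing route |
|---|---|---|---|---|---|
| $K_4$ | sa, bt, sb | ab | sabt: [sa], [bt] | [bt]→[sb] (sbt); [sb]→ab (sbat) | sbt |
| $F_3$ | 12 | 1z, 2z, z3 | s12z3t: [12] | [12]→z3 (s123zt); [12]→1z (sz123t); 1z→2z (s1z23t) | s1zt |
| $F_2$ | s1, sz | 1z, z2 | s1z2t: [s1] | [s1]→z2 (s12zt); z2→[sz] (sz2t); [sz]→1z (sz12t) | szt |
| $F_2$ | 12, sz | z1, z2 | sz12t: [12], [sz] | [12]→z2 (s12zt); z2→z1 (s1z2t) | sz2t |
| $K_5^-$ | su | zu, zd, ud | suzdt: zu | zu→zd (sdzut); zd→ud (szdut); ud→[su] (sudt) | sudt |

*The graph $K_4$.* By the first row, at most two sides are loaded. Lemma 7(a),(c) gives (E).

For any other star with no loaded rim edge, Lemma 7(a) also gives (E). Thus, in the next two cases, assume that a rim edge is loaded.

*Fans $F_n$, $n\ge2$.* If $s1$ is loaded, deleting $sz$ places its part in series with $F_{n-1}$. By Lemma 7(a), $n=2$ and the part is light. Taking an $F_3$ minor and using the second row now shows that $n=2$ whichever rim edge is loaded. If that edge is $12$, its part is light by Lemma 7(b).

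It remains to exclude a second loaded edge. If $s1$ and some $\ell\in\{12,2t,zt\}$ are loaded, apply Lemma 2 with $p=[s1]$, $q=[\ell]$, and $r=2z$. Some route through both loaded edges contains $2z$, another avoids it, and a route through $s1$ reverses it. Up to symmetry, the other possibilities are the third and fourth rows. Thus (E4) holds.

*Stars with at least two rims.* Let $\ell$ be a loaded rim edge. By symmetry, assume that its end nearer $t$ is inner. Let $p$ be the spoke at that end, and let $q$ be a spoke on another rim. These are twins on a route through $\ell$.

If $zt$ or a third spoke is present, some route through $\ell$ contains exactly one of $p,q$. For a third spoke preceding $\ell$ on its rim, enter $z$ by $q$ and leave by that spoke. Otherwise, enter by $p$ and leave by the additional edge. By Lemma 5, the skeleton is therefore $H_2$, and $\ell$ is incident to its hub.

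*The wheel $H_2$ with $su$ loaded.* Let $f=zd$ and $g=zu$. The routes $suzdt$, $sdzut$, $szdt$, and $szut$ give $(-,+)$, $(+,-)$, $(-,0)$, and $(0,-)$. Thus $[su]$ is a gauge for $(f,g)$.

The edge $sd$ is not loaded, by Lemma 3(a), and $sz$ is not loaded, by Lemma 3(c). The bundles on $uz$ and $zd$ are paths, by Lemma 5.

Suppose that the part on $su$ is not very light. By Lemma 6 and the definition of a light network, it has either a pair admitting $(\pm,0)$, $(0,\pm)$, and $(0,0)$, or a pair of type II. Lemma 3(a) or 3(d), respectively, gives a contradiction. Thus (D) holds.

*Wheels $H_n$, $n\ge3$.* Suppose that a bundle on the inner path has two paths. Reduce to $H_3$ with a doubled inner edge, which by symmetry is the second or third. Direct the three inner edges away from $v_0$. Then $(+,+,+)$, $(0,-,-)$, and one of $(-,0,-)$, $(-,-,0)$ are available, contrary to Lemma 2.

A loaded edge at $t$ would persist in an $H_2$ minor, which was excluded above. A loaded edge at the hub can be made $su$ in such a minor. Any two can be made $su$ and one of $sd,sz$. The preceding case therefore gives (D).

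*The four remaining graphs.* In $K_5^-$, deleting $ud$ shows that $ut$ and $dt$ are not loaded. The last row excludes $su$ and $sd$. If $sz$ is loaded, deleting $su$ and $sd$ places its part in series with a Wheatstone bridge, so the part is light.

In $K_5$, a loaded edge can be made $su$ in a $K_5^-$ minor, so there is none. In either ladder, each one-way edge lies on a route using both rungs and avoiding the diagonal, and on a route using just one rung. By Lemma 5, none is loaded. Thus (E) holds in all four cases. □

The next result shows that always converging to a maximum flow is no weaker a requirement than always terminating.

COROLLARY. *Suppose that a network is not terminating, and let $\varepsilon>0$. For suitable capacities in $\mathbb{Q}(\sqrt5)$, some infinite run saturates at most five edges and has limiting value less than $\varepsilon$ times the maximum-flow value. There is a nonterminating network on which every infinite run saturates at least five edges.*

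*Proof.* By Theorem 2, the network is bad. It suffices to find a path avoiding the registers, since all other capacities can then be increased without changing the run.

If a $K_{3,3}$ minor contains $e$, use $O_1$ and the path $s1bt$. Otherwise, a theorem of Wagner [12] supplies a cycle through $e$ that meets every minimal cut containing $e$ in exactly two edges. Delete $e$ to obtain a path $P$.

Suppose that $P$ uses an arc $xy$ and another path uses $yx$. The latter contains disjoint paths from $s$ to $y$ and from $x$ to $t$. These extend to the two sides of a minimal cut, which $P$ crosses at least three times, a contradiction. Hence, all edges of $P$ are one-way, and $P$ avoids the registers.

For the last assertion, start with $K_4$. Substitute two Wheatstone bridges in series for $sa$, one Wheatstone bridge for $sb$, and two parallel edges for $ab$. This network is bad by Lemma 7(c).

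Given an infinite run, choose a minimal $T$ among its saturated arcs, as in (I). The argument for (E3) shows that the middle carries two oppositely directed registers. By (4), the part on $sb$ carries a register. By (3), the part on $sa$ carries two. □

## 7. Directed graphs

Part (I) of the proof of Theorem 2 does not require the two directions of an edge to have the same capacity. Nor does it require the initial flow to be zero. Thus the algorithm terminates on every directed network whose underlying graph, with the return edge added, is admissible, from any feasible starting flow.

If each edge may have an arbitrary capacity in each direction, the characterization is therefore unchanged. The infinite runs above use undirected capacities, and no converse is claimed for a prescribed orientation.
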